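\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\clco}{cl\,co}
\DeclareMathOperator{\dist}{dist}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}

\title[A short proof of the generalized Aubin criterion]{Generalized derivatives of set-valued maps: A short proof of the generalized Aubin criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Pang's generalized Aubin criterion \cite{Pang}, which describes the generalized derivatives of a set-valued map through its graphical derivatives at nearby points. In Banach spaces, sufficiency follows from one application of Ekeland's principle to an explicit function. In Euclidean spaces, sufficiency of the convexified condition follows from a one-line estimate for nearest points. The same estimate gives Pang's finite dimensional characterizations by limits of tangent cones and by coderivatives.
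\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A \emph{set-valued map} $S:X\rightrightarrows Y$ assigns a subset $S(x)$ of $Y$ to each $x\in X$, and its \emph{graph} is $\gph(S):=\{(x,y)\mid y\in S(x)\}$. A typical example sends the parameter of an optimization problem to its feasible set. A Lipschitz estimate for such a map bounds how far a feasible point has to move when the parameter changes. The generalized derivatives of \cite{Pang11} also record the directions in which it can move.

Let $X$ and $Y$ be normed spaces. We write $\B$ for the closed unit ball and $\B_r(z)$ for $z+r\B$. A map $H:X\rightrightarrows Y$ is \emph{positively homogeneous} if $0\in H(0)$ and $H(kw)=kH(w)$ whenever $k>0$. For such a map and $\delta>0$, put
\[
(H+\delta)(w):=H(w)+\delta\|w\|\B .
\]

\begin{defn}\label{def:diff}
\cite{Pang11} (Generalized differentiability) Given a positively homogeneous $H$, we call $S$ \emph{pseudo strictly $H$-differentiable} at $(\bar x,\bar y)\in\gph(S)$ when each $\delta>0$ admits neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ with
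\[
S(x_0)\cap V\subset S(x_1)+(H+\delta)(x_0-x_1)\quad\text{for all }x_0,x_1\in U.
\]
\end{defn}

The \emph{Aubin property} is the case $H(w)=\kappa\|w\|\B$ for some $\kappa\ge0$. One would like to verify Definition \ref{def:diff} from the following objects, which are easier to compute.

\begin{defn}
(Tangent cones and graphical derivatives) The \emph{tangent cone} $T_A(a)$ to a set $A$ at $a\in A$ consists of the limits of $(a_j-a)/s_j$, where $a_j\in A$ and $s_j\searrow0$. At $(x,y)\in\gph(S)$, the \emph{graphical derivative} $DS(x\mid y)$ is the map whose graph is $T_{\gph(S)}(x,y)$. The \emph{convexified graphical derivative} $D^{\star\star}S(x\mid y)$ is the map whose graph is the closed convex hull $\clco T_{\gph(S)}(x,y)$.
\end{defn}

Conditions on graphical derivatives that ensure the Aubin property, and the use of Ekeland's principle to prove them, are due to Aubin and his coauthors; see \cite{AE84,AF90}. Dontchev, Quincampoix and Zlateva \cite{DQZ06} gave the result its present form, the Aubin criterion. Later treatments of such regularity estimates include \cite{CF16,Iof17,IZ20}, and an approach through viability theory is in \cite{Aub06}. The counterpart for normal cones is the Mordukhovich criterion \cite{Mor93,RW98}.

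Pang \cite[Theorem 2.2]{Pang} extended the Aubin criterion from balls to general convex-valued $H$, and built two further characterizations on this extension. The new difficulty is that $H$ need be neither continuous nor subadditive, so a path from $x_0$ to $x_1$ has to keep to the direction $x_1-x_0$. Pang first follows this direction approximately, by a continuation argument that alternates small steps with passages to the limit. He then repeats the construction infinitely often to reach $x_1$, and sums the errors. For the convexified derivative, he adds an argument with three projections, adapted from \cite{DQZ06} and going back to Frankowska, which reduces the problem to the unconvexified case. We are not aware of another proof for general $H$.

\subsection{Contributions of this paper}

Section \ref{sec:first} proves all three parts of Pang's theorem under the original hypotheses. Lemma \ref{lem:banach} replaces both the continuation and the infinite iteration by a single approximate minimization. Lemma \ref{lem:euclid} handles convexified derivatives directly, so no reduction to the unconvexified case is needed. The two lemmas are independent, and the only result quoted in that section is Ekeland's principle. Section \ref{sec:second} deduces the other two characterizations, \cite[Theorems 3.8 and 5.4]{Pang}.

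The techniques have known sources. Lemma \ref{lem:banach} uses an auxiliary time variable with a linear reward, together with the distance to a dilated convex set. These devices come from proofs of the multidirectional mean value inequality of Clarke and Ledyaev \cite{CL94,ACL99,HIZ24}, a circle of ideas that Ledyaev and Zhu \cite{LZ99} connected with the Aubin property. We add an exact penalty term, which forces the point found to lie over $x_1$ itself rather than near it. Lemma \ref{lem:euclid} is essentially the same mean value inequality for an indicator function. Its proof is the estimate behind Blackwell's approachability theorem \cite{Bla56} and proximal aiming \cite[Chapter 4]{CLSW98}. Our contribution is the function \eqref{eq:f} and the reduction of Pang's theorems to these two lemmas.

\subsection{Preliminaries and notation}

Products of normed spaces carry the norm $\|(x,y)\|=(\|x\|^2+\|y\|^2)^{1/2}$, and similarly for three factors. We write $\dist(A,A')$ for $\inf\{\|a-a'\|\mid a\in A,\ a'\in A'\}$, and use the same symbol for the distance from a point to a set. In a Euclidean space, the \emph{polar} of a set $Q$ is $Q^0:=\{\nu\mid\langle\nu,e\rangle\le0\text{ for all }e\in Q\}$. Note that $(\clco Q)^0=Q^0$.

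\begin{defn}
(Outer norm and prefans) The \emph{outer norm} of a positively homogeneous map $H$ is $\|H\|^+:=\sup\{\|y\|\mid y\in H(w),\ \|w\|\le1\}$. A positively homogeneous map between Euclidean spaces is a \emph{prefan} if its outer norm is finite and its values are nonempty, compact and convex.
\end{defn}

\begin{thm}\label{thm:ekeland}
\cite{Eke74} (Ekeland's principle) Let $M$ be a complete metric space, let $f:M\to\R$ be continuous and bounded below, and let $w_0\in M$ and $\eta>0$. Then some $w\in M$ satisfies $f(w)\le f(w_0)$ and
\[
f(w')\ge f(w)-\eta\dist(w',w)\quad\text{for all }w'\in M.
\]
\end{thm}

\section{The first characterization: Tangent cones near the point}\label{sec:first}

The goal of this section is Theorem \ref{thm:main}, which is \cite[Theorem 2.2]{Pang}. Its setting is the following.

\begin{assumption}\label{ass}
The space $X$ is normed, $Y$ is a Banach space, and $H:X\rightrightarrows Y$ is positively homogeneous. The map $S:X\rightrightarrows Y$ is locally closed at $\bar z=(\bar x,\bar y)\in\gph(S)$, meaning that $\gph(S)\cap\B_r(\bar z)$ is closed for some $r>0$.
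\end{assumption}

\begin{thm}\label{thm:main}
(Generalized Aubin criterion) Under Assumption \ref{ass}, consider three conditions.
\begin{enumerate}
\item[(1)] $S$ is pseudo strictly $H$-differentiable at $\bar z$.
\item[(2)] For each $\delta>0$, every $(x,y)\in\gph(S)$ close enough to $\bar z$ satisfies
\begin{equation}\label{eq:tan}
DS(x\mid y)(p)\cap[-(H+\delta)(-p)]\ne\emptyset\quad\text{for all }p\in X\setminus\{0\}.
\end{equation}
\item[(2$'$)] For each $\delta>0$, every $(x,y)\in\gph(S)$ close enough to $\bar z$ satisfies
\begin{equation}\label{eq:cotan}
D^{\star\star}S(x\mid y)(p)\cap[-(H+\delta)(-p)]\ne\emptyset\quad\text{for all }p\in X\setminus\{0\}.
\end{equation}
\end{enumerate}
They are related as follows.
\begin{enumerate}
\item[(a)] $(1)\Rightarrow(2)$ when $Y$ is finite dimensional and $H$ has compact values.
\item[(b)] $(2)\Rightarrow(1)$ when $X$ is complete, $H$ has convex values and $\|H\|^+<\infty$.
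\item[(c)] $(1)\Leftrightarrow(2)\Leftrightarrow(2')$ when $X$ and $Y$ are finite dimensional Euclidean spaces and $H$ is a prefan.
\end{enumerate}
\end{thm}

For part (a) we keep the compactness argument of \cite{Pang}.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Given $\delta>0$, take open sets $U$ and $V$ as in Definition \ref{def:diff}. Let $(x,y)\in\gph(S)\cap[U\times V]$ and $p\ne0$. For small $s>0$ we have $y\in S(x+sp)+s(H+\delta)(-p)$, so $y+sq_s\in S(x+sp)$ for some $q_s\in-(H+\delta)(-p)$. This last set is compact, so it contains a cluster point of $q_s$ as $s\searrow0$. That point belongs to $DS(x\mid y)(p)$.
\end{proof}

Each of the other two parts rests on a lemma saying that a closed set containing the origin reaches a given target. We start with the lemma for part (b).

\begin{lem}\label{lem:banach}
(Reaching a target in a Banach space) Let $X$ and $Y$ be Banach spaces, let $A\subset X\times Y$ be closed with $0\in A$, and let $L\ge0$. For each unit vector $u\in X$, let $F(u)\subset L\B$ be a convex subset of $Y$. Suppose that
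\begin{equation}\label{eq:hyp-banach}
T_A(a)\cap[\{u\}\times F(u)]\ne\emptyset\quad\text{whenever }a\in A,\ \|a\|\le L+2\text{ and }\|u\|=1.
\end{equation}
Then for each unit vector $p\in X$ and each $\epsilon\in(0,1]$, there is a point $(p,y)\in A$ with $\dist(y,F(p))\le\epsilon$.
\end{lem}

\begin{proof}
The set $C:=F(p)$ is nonempty by \eqref{eq:hyp-banach}. On $X\times Y\times[0,1]$, define
\begin{equation}\label{eq:f}
f(x,y,t):=(L+1)\|x-tp\|+\dist(y,tC)+\epsilon(1-t).
\end{equation}
This function is nonnegative, it is Lipschitz because $C$ is bounded, and $f(0,0,0)=\epsilon$. Theorem \ref{thm:ekeland} with $\eta:=\epsilon/(L+3)$ gives $w=(x,y,t)\in A\times[0,1]$ such that $f(w)\le\epsilon$ and
\begin{equation}\label{eq:ekeland}
f(w')\ge f(w)-\eta\|w'-w\|\quad\text{for all }w'\in A\times[0,1].
\end{equation}
It suffices to show that $t=1$ and $x=p$, for then $\dist(y,C)=f(w)\le\epsilon$.

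Suppose otherwise, and put
\[
(u,\tau):=\begin{cases}
(p,1)&\text{if }t<1,\\
\big((p-x)/\|p-x\|,\,0\big)&\text{if }t=1\text{ and }x\ne p.
\end{cases}
\]
Since $\|x\|+\|y\|\le1+L+f(w)\le L+2$, condition \eqref{eq:hyp-banach} provides $q\in F(u)$ with $(u,q)\in T_A(x,y)$. The vector $h:=(u,q,\tau)$ has norm at most $L+2$, and
\begin{equation}\label{eq:descent}
f(w+sh)\le f(w)-\epsilon s\quad\text{for all small }s>0.
\end{equation}
To see this, look at the three terms of \eqref{eq:f}.
\begin{itemize}
\item If $t<1$, the first term is unchanged. The second does not increase, since $tC+sq\subset(t+s)C$ by convexity. The third decreases by $\epsilon s$.
\item If $t=1$, the first term decreases by $(L+1)s$, the second increases by at most $Ls$, and the third is unchanged.
\end{itemize}
As $(u,q)$ is tangent, there are $s_j\searrow0$ and points $w_j=w+s_jh+o(s_j)$ in $A\times[0,1]$. Since $f$ is Lipschitz, \eqref{eq:descent} and \eqref{eq:ekeland} give
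\begin{equation}\label{eq:contradiction}
\epsilon s_j+o(s_j)\le f(w)-f(w_j)\le\eta(L+2)s_j+o(s_j).
\end{equation}
This is impossible, because $\eta(L+2)<\epsilon$.
\end{proof}

The lemma for part (c) involves only polars of tangent cones, so convexification has no effect on it.

\begin{lem}\label{lem:euclid}
(Reaching a target in a Euclidean space) Let $A\subset\R^N$ be closed with $0\in A$, and let $K\subset R\B$ be nonempty, compact and convex. Suppose that
\begin{equation}\label{eq:hyp-euclid}
\min_{e\in K}\langle\nu,e\rangle\le0\quad\text{whenever }a\in A,\ \|a\|\le2R\text{ and }\nu\in T_A(a)^0.
\end{equation}
Then $A\cap K\ne\emptyset$.
\end{lem}

\begin{proof}
Fix an integer $k\ge1$. We choose $e_0,\dots,e_{k-1}\in K$ in turn, writing $z_0:=0$ and $z_{i+1}:=z_i+e_i/k$, so that $\|z_i\|\le R$ throughout. Given $z_i$, let $a_i$ be a point of $A$ nearest to $z_i$. Then $\|a_i\|\le2R$ because $0\in A$. Also $z_i-a_i\in T_A(a_i)^0$, because $2\langle z_i-a_i,a-a_i\rangle\le\|a-a_i\|^2$ for all $a\in A$. By \eqref{eq:hyp-euclid}, we can choose $e_i\in K$ with $\langle z_i-a_i,e_i\rangle\le0$, and then
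\[
\dist(z_{i+1},A)^2\le\|z_i-a_i+e_i/k\|^2\le\dist(z_i,A)^2+R^2/k^2.
\]
Summing gives $\dist(z_k,A)^2\le R^2/k$, and $z_k\in K$ by convexity. Since $k$ is arbitrary, the compact set $K$ is at distance zero from the closed set $A$, so they meet.
\end{proof}

It remains to translate and rescale the graph.

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
In (c), part (a) gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(2')$ is trivial. So we must derive (1), from (2) in case (b) and from $(2')$ in case (c).

Fix $\delta\in(0,1]$, and put $F(u):=-(H+\delta)(-u)$ and $L:=\|H\|^++1$. Choose $r>0$ so that $\Gamma:=\gph(S)\cap\B_r(\bar z)$ is closed and \eqref{eq:tan}, respectively \eqref{eq:cotan}, holds on $\Gamma$. Choose neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ so that
\[
\|(x_0,y_0)-\bar z\|+2(L+1)\|x_1-x_0\|<r\quad\text{for all }x_0,x_1\in U\text{ and }y_0\in V.
\]
Let $x_0,x_1\in U$ and $y_0\in S(x_0)\cap V$. As $\delta$ is arbitrary, it is enough to prove
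\begin{equation}\label{eq:goal}
y_0\in S(x_1)+(H+3\delta)(x_0-x_1).
\end{equation}
This is clear if $x_1=x_0$. Otherwise write $x_1-x_0=\lambda p$ with $\lambda>0$ and $\|p\|=1$, and let
\[
A:=\lambda^{-1}\big(\Gamma-(x_0,y_0)\big).
\]
The set $A$ is closed and contains $0$. If $a\in A$ and $\|a\|\le2(L+1)$, then $z:=(x_0,y_0)+\lambda a$ is interior to $\B_r(\bar z)$, so $T_A(a)=T_{\gph(S)}(z)$.

In case (b), \eqref{eq:tan} gives \eqref{eq:hyp-banach}, and we apply Lemma \ref{lem:banach} with $\epsilon=\delta$. In case (c), \eqref{eq:cotan} says that $K:=\{p\}\times F(p)$ meets $\clco T_A(a)$ for each such $a$. This gives \eqref{eq:hyp-euclid} with $R=L+1$, and we apply Lemma \ref{lem:euclid}. Either way we obtain $(p,y)\in A$ with $\dist(y,F(p))<2\delta$. Thus $y_0+\lambda y\in S(x_1)$ and $-\lambda y\in(H+3\delta)(x_0-x_1)$, which proves \eqref{eq:goal}.
\end{proof}

\section{The second and third characterizations: Limits of tangent and normal cones}\label{sec:second}

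We now remove the parameter $\delta$ from the criterion. For $z\in\gph(S)$ and $p\in X$, abbreviate
\[
T(z):=T_{\gph(S)}(z)\quad\text{and}\quad K_p:=\{p\}\times[-H(-p)].
\]
All limits $z\to\bar z$ below are taken within $\gph(S)$.

\begin{defn}
(Limiting normals and coderivatives) For $S:\R^n\rightrightarrows\R^m$, the \emph{limiting normal cone} $N(\bar z)$ to $\gph(S)$ consists of the limits of vectors $\nu_j\in T(z_j)^0$ with $z_j\to\bar z$. (The polar $T(z)^0$ is the usual regular normal cone \cite[Theorem 6.28]{RW98}.) The \emph{coderivative} is given by $D^*S(\bar x\mid\bar y)(u):=\{v\mid(v,-u)\in N(\bar z)\}$.
\end{defn}

\begin{thm}\label{thm:limits}
(Limiting criteria) Let $S:\R^n\rightrightarrows\R^m$ be locally closed at $\bar z\in\gph(S)$, and let $H$ be a prefan. Condition (1) of Theorem \ref{thm:main} is equivalent to each of the following.
\begin{enumerate}
\item[(3)] For each $p\ne0$, $\dist(K_p,T(z))\to0$ as $z\to\bar z$.
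\item[(3$'$)] For each $p\ne0$, $\dist(K_p,\clco T(z))\to0$ as $z\to\bar z$.
\item[(4)] For each $p\ne0$ and $\nu\in N(\bar z)$, $\min_{e\in K_p}\langle\nu,e\rangle\le0$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:main}(a) gives $(1)\Rightarrow(3)$, and $(3)\Rightarrow(3')$ is trivial. For $(3')\Rightarrow(4)$, take $z_j\to\bar z$ and $\nu_j\in T(z_j)^0$ with $\nu_j\to\nu$, and pass to the limit in
\[
\min_{e\in K_p}\langle\nu_j,e\rangle\le\|\nu_j\|\dist\big(K_p,\clco T(z_j)\big).
\]

Assume (4), and fix $\delta\in(0,1]$. For $\nu=(\xi,\zeta)\in\R^n\times\R^m$, let
\[
g(\nu):=\sup_{\|p\|=1}\ \min_{e\in K_p}\langle\nu,e\rangle.
\]
The function $g$ is positively homogeneous, and it is Lipschitz because $\|H\|^+<\infty$. We have $g\le0$ on $N(\bar z)$, while $g(\xi,0)=\|\xi\|$. So every unit vector $\nu\in N(\bar z)$ has $\zeta\ne0$, and hence $g(\nu)<\delta\|\zeta\|$. It follows that
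\begin{equation}\label{eq:nearby}
g(\nu)\le\delta\|\zeta\|\quad\text{for all }z\in\gph(S)\text{ near }\bar z\text{ and all }\nu\in T(z)^0.
\end{equation}
Indeed, unit vectors violating \eqref{eq:nearby} at points $z_j\to\bar z$ would cluster at a unit vector of $N(\bar z)$ with $g(\nu)\ge\delta\|\zeta\|$.

Now let $\|p\|=1$ and $K:=\{p\}\times[-(H+\delta)(-p)]$. For $\nu$ as in \eqref{eq:nearby},
\[
\min_{e\in K}\langle\nu,e\rangle=\min_{e\in K_p}\langle\nu,e\rangle-\delta\|\zeta\|\le0.
\]
This inequality is the only consequence of \eqref{eq:cotan} used in the proof of Theorem \ref{thm:main}(c). That proof therefore yields (1).
\end{proof}

Pang's formulations \cite[Theorems 3.8 and 5.4]{Pang} follow at once. Limits of sets are meant in the Painlev\'e--Kuratowski sense.

\begin{cor}
(Limits of graphical derivatives and the generalized Mordukhovich criterion) In the setting of Theorem \ref{thm:limits}, condition (1) is equivalent to each of the following.
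\begin{enumerate}
\item[(i)] Whenever $z_j\to\bar z$ and $T(z_j)\to\gph(G)$, we have $G(p)\cap[-H(-p)]\ne\emptyset$ for all $p\ne0$.
\item[(ii)] $\min_{y\in H(p)}\langle u,y\rangle\le\langle v,p\rangle$ for all $p\ne0$, $u\in\R^m$ and $v\in D^*S(\bar x\mid\bar y)(u)$.
\end{enumerate}
The sets $T(z_j)$ in (i) and $D^*S(\bar x\mid\bar y)(u)$ in (ii) may be replaced by their closed convex hulls.
\end{cor}

\begin{proof}
Condition (3) implies (i) because $K_p$ is compact. If (3) fails, then $\dist(K_p,T(z_j))$ is bounded away from zero for some $p\ne0$ and $z_j\to\bar z$. Any sequence of subsets of a Euclidean space that contain $0$ has a convergent subsequence \cite[Theorem 4.18]{RW98}. The limit of such a subsequence of $T(z_j)$ misses $K_p$, so (i) fails. The same reasoning applies to $(3')$ and the closed convex hulls.

Condition (ii) is (4) written for $\nu=(v,-u)$ and $K_{-p}$. For fixed $p$ and $u$, the vectors $v$ satisfying the inequality form a closed half-space, so convexification does not change the condition.
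\end{proof}

In Banach spaces, a uniform version of (3) is still sufficient.

\begin{rem}
(Approximate tangents) For a given $\epsilon$, Lemma \ref{lem:banach} remains true if the two sets in \eqref{eq:hyp-banach} are only at distance less than $\epsilon/(L+3)^2$. In its proof, choose $q\in F(u)$ and a tangent vector at distance $\sigma<\epsilon/(L+3)^2$ from $(u,q)$, and take the points $w_j$ along that tangent vector. Inequality \eqref{eq:descent} is unaffected. Since $f$ is $(L+2)$-Lipschitz in $(x,y)$, the estimate \eqref{eq:contradiction} now leads to the contradiction
\[
\epsilon\le(L+2)\sigma+\eta(L+2+\sigma)\le(L+3)\sigma+\eta(L+2)<\epsilon.
\]
Hence in Theorem \ref{thm:main}(b), condition (2) may be weakened to
\[
\sup_{\|p\|=1}\dist(K_p,T(z))\to0\quad\text{as }z\to\bar z.
\]
This covers \cite[Theorem 3.5(b)]{Pang}, whose hypotheses give the displayed condition on taking $\rho=1+\|H\|^+$ in \cite[Definition 3.3]{Pang}.
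\end{rem}

\end{document}
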